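\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{theoremintro}{Theorem}
\newcommand{\lp}{\mathbf{LP}}
\newcommand{\opt}{\mathbf{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Sharp Bounds for Graph Clustering in All Parameter Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LambdaPrime is a graph clustering objective with a resolution parameter $\lambda\in(0,1)$. Gan, Gleich, Veldt, Wirth and Zhang showed that $O(\eps^{-1}\log n)$ solutions approximate its linear programming relaxation within $1+\eps$ for every $\lambda$, and that $\Omega(\log n)$ can be necessary. We close this gap and find the leading constant. The worst-case number of solutions is
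\[
(1+o(1))\,\frac{\ln n}{\arcosh(1+2\eps)}
\]
for every fixed $\eps>0$, and also for $\eps$ as small as $2^{-n^{o(1)}}$. It is $\Theta(\eps^{-1/2}\log n)$ down to $\eps=2^{-n^c}$, for a constant $c>0$. To reach these precisions we construct unweighted graphs of bounded degree on which the relaxation has $2^{\Omega(n)}$ breakpoints. This answers, in the negative, the question of Gan et al.\ whether that number is polynomial. We also reduce their polynomial-time family of $O(\log n)$-approximate clusterings from $O(\log n)$ members to the optimal $O(\log n/\log\log n)$, and make it nested.
\end{abstract}

\section{Introduction}
A network can have meaningful clusters at several scales. Many clustering objectives therefore include a resolution parameter, and a user who does not know the right value would like a short list of solutions that serves every value. In this paper we determine how long that list must be for the linear programming relaxation of one such objective.

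\subsection{Parametric Graph Clustering}
For a graph $G=(V,E)$ on $n$ nodes and $\lambda\in(0,1)$, the LambdaPrime objective~\cite{gan} charges a clustering $1$ for each edge that it cuts and $\lambda$ for each pair of nodes that it keeps together. It is a weighted case of Correlation Clustering~\cite{bbc}, and it has the same optimal solutions as LambdaCC~\cite{vgw}. The problem is NP-hard. Its LP relaxation gives a lower bound on the optimum and can be rounded with loss $O(\log n)$~\cite{cgw,defi}.

\subsection{Covering All Parameter Regimes}
Call a set of feasible LP solutions an \emph{$\eps$-cover} if it contains a $(1+\eps)$-approximate solution for every $\lambda\in(0,1)$. Let $M(n,\eps)$ be the least integer such that every graph with at most $n$ nodes has an $\eps$-cover of at most that size. The main results of Gan et al.~\cite[Theorems 4 and 12]{gan} are
\[
\Omega(\log n)\ \le\ M(n,\eps)\ \le\ \frac{\ln n}{\ln(1+\eps)}+O(1).
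\]
A general theorem of Magnanti and Stratila~\cite{ms} improves the denominator to $\ln(1+2\eps)$. As $\eps\to0$ both upper bounds grow like $1/\eps$, while the lower bound stays bounded. For $\eps=0$, Gan et al.\ leave open whether polynomially many solutions suffice.

\subsection{Overview of Contributions}
Throughout, $n$ is sufficiently large and $0<\eps\le\eps_0$ for an arbitrary constant $\eps_0$. Implied constants may depend on $\eps_0$, but not on $n$ or $\eps$.

\paragraph*{The Size of Approximating Families}
Our main result sharpens both bounds until they meet.
\begin{theoremintro}
(Sections~\ref{sec:upper} and~\ref{sec:all}, Theorems~\ref{thm:upper} and~\ref{thm:main}.)
\[
\frac{\ln n-O(\ln\ln(n/\eps))}{\arcosh(1+2\eps)}\ \le\ M(n,\eps)\ \le\ \frac{\ln n+O(1)}{\arcosh(1+2\eps)}.
\]
\end{theoremintro}
For small $\eps$ the denominator is about $2\sqrt\eps$. At $\eps=0.01$, the bounds quoted above place the coefficient of $\ln n$ between $0.13$ and $50.5$; its true value is about $5.01$. The same formula gives the worst-case number of \emph{clusterings} needed to approximate the integer optimum, up to a factor $2+o(1)$, whenever $\eps\ge n^{-o(1)}$ (Theorems~\ref{thm:upper} and~\ref{thm:coarse}).

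\paragraph*{The Size of Exact Families}
The integer optimum has $O(|E|)$ breakpoints~\cite[Theorem 2]{gan}. The relaxation can have exponentially many.
\begin{theoremintro}
(Section~\ref{sec:exp}, Theorem~\ref{thm:exp}.) There are unweighted graphs of bounded degree whose LambdaPrime LP relaxation has $2^{\Omega(n)}$ breakpoints in $(0,1)$.
\end{theoremintro}
The difficulty is that the LP leaves little room for design: its constraints are fixed, all edges have the same weight, and $\lambda$ acts equally on all pairs of nodes. We make it trace a fine polygonal approximation of a parabola. Knowing this shape exactly is what extends the main theorem to exponentially small $\eps$.

\paragraph*{Fewer Clusterings in Polynomial Time}
Gan et al.~\cite[Theorem 5]{gan} round their cover to $O(\log n)$ clusterings with approximation factor $O(\log n)$. A short argument gives that factor with fewer clusterings.
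\begin{theoremintro}
(Section~\ref{sec:nested}, Theorem~\ref{thm:nested}.) A nested family of $O(\log n/\log\log n)$ clusterings, containing an $O(\log n)$-approximation for every $\lambda$, can be computed in polynomial time. This size is optimal up to a constant factor.
\end{theoremintro}

\section{The LambdaPrime Objective}
\subsection{The Linear Programming Relaxation}
By a \emph{metric} we mean an assignment of lengths $x_{ij}\in[0,1]$ to pairs of nodes that obeys the triangle inequalities. Clusterings are the metrics with values in $\{0,1\}$. The cost of $x$ at $\lambda$ is $P(x)+\lambda N(x)$, where
\[
P(x)=\sum_{ij\in E}x_{ij},\qquad N(x)=\sum_{i<j}(1-x_{ij}).
\]
For $\lambda\ge0$, let $\lp_G(\lambda)$ and $\opt_G(\lambda)$ be the minimum cost of a metric and of a clustering. Both functions are concave, nondecreasing and piecewise linear, and both are additive over disjoint unions of graphs. Define $K(n,\eps)$ like $M(n,\eps)$, with clusterings and $\opt$ in place of metrics and $\lp$. These two quantities always refer to simple unweighted graphs. In intermediate steps we allow integer weights $w_{ij}\ge0$, with $P(x)=\sum w_{ij}x_{ij}$.

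For $\lambda\le4/n^2$, the clustering into connected components is an optimal metric. Indeed, each edge of a spanning forest lies on at most $n^2/4$ of its paths, so the lengths of all pairs within components sum to at most $n^2P(x)/4$.

The LambdaCC cost is the LambdaPrime cost minus $\lambda|E|$. The two objectives thus have the same breakpoints, and a cover for LambdaCC is a cover for LambdaPrime. All our lower bounds therefore apply to LambdaCC.

\subsection{Concave Function Approximation}
Put $\theta=\arsinh\sqrt\eps$, so that
\[
2\theta=\arcosh(1+2\eps),\qquad \tanh^2\theta=\frac{\eps}{1+\eps}.
\]
\begin{definition}
The \emph{defect} of $f$ on a triple $\lambda<\mu<\lambda'$ is
\[
D_f(\lambda,\mu,\lambda')=f(\mu)-\frac{(\lambda'-\mu)f(\lambda)+(\mu-\lambda)f(\lambda')}{\lambda'-\lambda}.
\]
\end{definition}
The defect is linear in $f$, zero for affine $f$, and nonnegative for concave $f$. It is unchanged by an affine change of variable.

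\begin{lemma}\label{lem:test}
Let $f$ be $\lp_G$ or $\opt_G$. Suppose $k$ triples in $(0,1)$ span intervals with disjoint interiors, and each satisfies $D_f(\lambda,\mu,\lambda')>f(\mu)\tanh^2\theta$. Then more than $k$ feasible solutions are needed to approximate $f$ within $1+\eps$ on $(0,1)$.
\end{lemma}
\begin{proof}
A solution that is $(1+\eps)$-approximate at both ends of such a triple would cost at most $(1+\eps)(f(\mu)-D_f)<f(\mu)$ at $\mu$, which is impossible. By concavity, the parameters at which a solution is $(1+\eps)$-approximate form an interval. So the $k$ left endpoints and the last right endpoint all need different solutions.
\end{proof}

\section{Approximate Solutions in All Parameter Regimes}\label{sec:upper}
\subsection{A Greedy Cover}
Assume that $G$ has an edge, so that $f=\lp_G$ is positive for $\lambda>0$. We build a cover from left to right, in the spirit of~\cite{dy,gan}. Start with the clustering into components, set $\lambda_1=4/n^2$, and repeat the following for $i=1,2,\dots$ until $\lambda_{i+1}=1$.
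\begin{enumerate}
\item Add a metric $x^i$ that minimizes $N(x)$ subject to $P(x)+\lambda_iN(x)\le(1+\eps)f(\lambda_i)$.
\item Let $\lambda_{i+1}$ be the largest $\lambda\le1$ at which $x^i$ is $(1+\eps)$-approximate.
\end{enumerate}
Each round solves $O(1)$ linear programs; the second step is an LP by duality, as in~\cite[Section 6.1]{gan}. We show that every round but the last exposes a large defect, and then that a concave function has few such defects.

\begin{lemma}\label{lem:greedy}
If $\lambda_{i+1}<1$, then some $\mu_i\in(\lambda_i,\lambda_{i+1})$ has $D_f(\lambda_i,\mu_i,\lambda_{i+1})=f(\mu_i)\tanh^2\theta$.
\end{lemma}
\begin{proof}
We have $N(x^i)>0$, since otherwise $x^i$ would be $(1+\eps)$-approximate for all $\lambda\ge\lambda_i$. By LP duality, $x^i$ minimizes $N+\nu(P+\lambda_iN)$ over all metrics for some $\nu\ge0$, and the constraint in step 1 is tight if $\nu>0$. The all-ones metric has $N=0$, so $\nu>0$. Thus $x^i$ is optimal at $\mu_i=\lambda_i+1/\nu$, which forces $\mu_i<\lambda_{i+1}$. The cost of $x^i$ is affine in $\lambda$ and equals $(1+\eps)f$ at $\lambda_i$ and $\lambda_{i+1}$. Evaluating it at $\mu_i$ gives $f(\mu_i)=(1+\eps)(f(\mu_i)-D_f)$.
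\end{proof}

\begin{lemma}\label{lem:count}
Let $f:[0,\infty)\to[0,\infty)$ be concave, nondecreasing, and positive on $(0,\infty)$. Suppose $0<\lambda_1<\mu_1<\lambda_2<\dots<\mu_k<\lambda_{k+1}$ and $D_f(\lambda_i,\mu_i,\lambda_{i+1})\ge f(\mu_i)\tanh^2\theta$ for all $i$. Then, with $T=\ln(\lambda_{k+1}/\lambda_1)$,
\[
k\le\frac{T+2(1+\eps)}{4\theta}.
\]
\end{lemma}
\begin{proof}
Let $\alpha_i^-$ and $\alpha_i^+$ be the slopes of the chords of $f$ over $[\lambda_i,\mu_i]$ and $[\mu_i,\lambda_{i+1}]$, each multiplied by $\mu_i/f(\mu_i)$. Then $0\le\alpha_i^+\le\alpha_i^-\le1$. Write $s=\ln(\mu_i/\lambda_i)$, $t=\ln(\lambda_{i+1}/\mu_i)$ and $U_i=s+t$. Direct computation and the convexity of $\coth$ give
\begin{equation}\label{eq:drop}
\tanh^2\theta\le\frac{D_f(\lambda_i,\mu_i,\lambda_{i+1})}{f(\mu_i)}
=\frac{2(\alpha_i^--\alpha_i^+)}{\coth(s/2)+\coth(t/2)}
\le(\alpha_i^--\alpha_i^+)\tanh\frac{U_i}4 .
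\end{equation}

Next let $p+r\lambda$ be the chord over $[\mu_i,\mu_{i+1}]$. Here $p,r\ge0$. Put $\beta(\lambda)=r\lambda/(p+r\lambda)$. By concavity, $\alpha_i^+\ge\beta(\mu_i)$ and $\alpha_{i+1}^-\le\beta(\mu_{i+1})$. The function $\beta$ is constant or equals $\frac12+\frac12\tanh(\frac12\ln(r\lambda/p))$. With $V_i=\ln(\mu_{i+1}/\mu_i)$, it follows that $\alpha_{i+1}^--\alpha_i^+\le\tanh(V_i/4)$. Hence
\begin{equation}\label{eq:rise}
\sum_{i\le k}(\alpha_i^--\alpha_i^+)\le1+\sum_{i<k}\tanh\frac{V_i}4 .
\end{equation}

Take square roots in~\eqref{eq:drop}, apply the AM--GM inequality, and sum using~\eqref{eq:rise}. Since $\sum U_i$ and $\sum V_i$ are at most $T$, and $\tanh$ is concave on $[0,\infty)$,
\[
k\tanh\theta\le\frac12+k\tanh\frac{T}{4k}.
\]
If $T/(4k)\ge\theta$ we are done. Otherwise use $\tanh'\ge1/(1+\eps)$ on $[0,\theta]$ to get $k\theta-T/4\le(1+\eps)/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
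We have
\[
M(n,\eps)\le\frac{\ln(n/2)+1+\eps}{\arcosh(1+2\eps)}+2,
\]
and $K(n,\eps)$ is at most twice this bound.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:greedy} and~\ref{lem:count}, with $T\le2\ln(n/2)$, bound the number of rounds with $\lambda_{i+1}<1$. The last round and the initial clustering add two more solutions.

For $K$, run the same procedure with $f=\opt_G$ over the convex hull of the clusterings. The image of this hull under $(P,N)$ is a polygon. As in Lemma~\ref{lem:greedy}, each $x^i$ is the all-ones metric or is optimal at some parameter. Its image is thus a convex combination of the images of two clusterings. At every $\lambda$, one of the two costs no more than $x^i$.
\end{proof}

\subsection{Nested Clusterings}\label{sec:nested}
We use the region-growing theorem~\cite{gvy,cgw,defi}: given a graph and a metric $x$, one can find in polynomial time a clustering whose clusters have $x$-diameter at most $1/2$ and which cuts $O(\log n)P(x)$ edges. Such a clustering keeps at most $2N(x)$ pairs together. Because the second loss is constant, one rounding serves a wide range of parameters.

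\begin{theorem}\label{thm:nested}
With $O(\log n/\log\log n)$ LP solves and polynomial additional time, one can compute $O(\log n/\log\log n)$ clusterings, each refining the previous one, that contain an $O(\log n)$-approximation for every $\lambda\in(0,1)$. Some graphs require $\Omega(\log n/\log\log n)$ clusterings for this factor.
\end{theorem}
\begin{proof}
Let $r=\lceil\ln n\rceil$. For each $i\ge0$ with $\lambda_i=4r^i/n^2<1$, find an optimal metric $x^i$, of cost $v_i$, and round it to a clustering $\mathcal C_i$. Among the indices sharing a value of $\lfloor\log_2v_i\rfloor$, keep only the largest. Output the clustering into components and, for each kept $j$, its common refinement $\mathcal D_j$ with all kept $\mathcal C_i$, $i\le j$.

Let $\lambda\in[\lambda_i,r\lambda_i)$, and let $j\ge i$ be the kept index in the class of $i$. Then $v_j\le2v_i\le2\,\lp_G(\lambda)$. The kept values up to $v_j$ sum to at most $4v_j$, so $P(\mathcal D_j)=O(\log n)v_j$. Also $\lambda N(\mathcal D_j)\le2r\lambda_jN(x^j)\le2rv_j$. So $\mathcal D_j$ costs $O(\log n)\,\lp_G(\lambda)$.

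For the last claim, rings on $n=2^k$ nodes need $\Omega(\log n/\log(2p))$ clusterings for factor $p>1$, by~\cite[Theorem 12 and the remark following it]{gan}.
\end{proof}

\section{Lower Bounds from Sharp Thresholds}\label{sec:coarse}
\subsection{Overview of Proof}
The ring graphs of~\cite{gan} imitate the function $\sqrt\lambda$. That function is not the extremal one for Lemma~\ref{lem:count}. Near equality holds for a polygon inscribed in $\sqrt\lambda$ whose corners are spaced by a ratio just above $e^{4\theta}$. Such a polygon is a sum of multiples of the functions $\min\{\lambda/b,1\}$. We construct a graph that imitates each summand, and take a disjoint union.

\subsection{Blowing Up a Weighted Graph}
Let $\Gamma$ be a weighted graph on a node set $U$, and let $a_0>0$. Choose integers $\kappa_i\ge\sum_jw_{ij}+a_0/2+1$ for $i\in U$, and a common multiple $\sigma$ of them. The \emph{blow-up} $H$ replaces node $i$ by a block of $\sigma$ nodes. The block is a sequence of cliques of size $\kappa_i$, with a perfect matching between consecutive cliques. The first cliques of blocks $i$ and $j$ are joined by $w_{ij}$ distinct edges. Thus $H$ is simple and unweighted.

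\begin{lemma}\label{lem:blow}
\begin{enumerate}
\item[(a)] If $\lambda\sigma^2\le a_0$, then $\lp_H(\lambda)=\lp_\Gamma(\lambda\sigma^2)+\lambda|U|\binom\sigma2$.
\item[(b)] Suppose one $\kappa_i$ equals $\kappa'$ and all others equal $\kappa\le\kappa'$. For $0<\lambda\le1/\kappa'$ and every metric $y$ on $U$, there is a metric on $H$, integral if $y$ is, of cost at most
\[
P(y)+2\sigma\sqrt\lambda\,\Big(\sqrt\kappa\,\big(|U|+N(y)\big)+\sqrt{\kappa'}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Giving length zero to all pairs within a block proves the upper bound. Conversely, let $x$ be a metric on $H$. Let $P_i$ be the total length of the edges inside block $i$, and $\delta_i$ its diameter. The block is $(\kappa_i-1)$-edge-connected, so $P_i\ge(\kappa_i-1)\delta_i$ by Menger's theorem.

Choose one node from each block, uniformly and independently, and let $y$ be the metric that they induce on $U$. The edges between blocks have total length at least $P(y)-\sum_i\delta_i\sum_jw_{ij}$. The pairs in different blocks contribute $\lambda\sigma^2\,\mathbb E N(y)$ to $\lambda N(x)$. The pairs inside block $i$ contribute at least $\lambda\binom\sigma2-a_0\delta_i/2$. The terms $P_i$ pay for both losses. So $x$ costs at least $\mathbb E[P(y)+\lambda\sigma^2N(y)]+\lambda|U|\binom\sigma2$.

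(b) Divide block $i$ into runs of $\lceil(\kappa_i\lambda)^{-1/2}\rceil$ consecutive cliques; the last run may be shorter. A full run has between $\sqrt{\kappa_i/\lambda}$ and $2\sqrt{\kappa_i/\lambda}$ nodes. Use length $0$ within a run, $y_{ij}$ between the first runs of blocks $i$ and $j$, and $1$ elsewhere. Inside block $i$, the cut matchings and the pairs within runs each cost at most $\sigma\sqrt{\kappa_i\lambda}$. The edges between blocks cost $P(y)$. Two first runs span at most $2\sigma\sqrt{\kappa/\lambda}$ pairs, so all such pairs cost at most $2\sigma\sqrt{\kappa\lambda}\,N(y)$.
\end{proof}

\subsection{Combining Thresholds}
Let $f$ stand for either $\lp$ or $\opt$, and put $\gamma=1/\ln n$.
\begin{definition}
Graphs $H_1,H_2,\dots$ form a \emph{threshold sequence} with parameters $(A,b,Q,\rho)$, where $b<1$, if $H_j$ has at most $Qj$ nodes and, with $b_j=b/j^2$,
\begin{equation}\label{eq:thr}
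f_{H_j}(\lambda)\le A\Big(\min\{\lambda/b_j,1\}+\rho\sqrt{\lambda/b_j}\Big)\qquad\text{for all }0<\lambda\le b.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:stack}
Take a threshold sequence with $\rho\le\gamma^2$, and let $0<W=O(1)$. There is a set $I$ of integers, each at least $e^{W/2}$ and any two differing by a factor at least $e^{W/2}$, with
\[
|I|\ge\frac{2\ln n-O(\ln(Q/(\gamma W)))}{W},
\]
for which the following holds. Some graph $G$ on at most $n$ nodes is a disjoint union of $c_j\ge1$ copies of $H_j$, for $j\in I$, and satisfies
\[
f_G(b_j)\le(1+O(\gamma))\,c_jA\coth(W/4)\qquad\text{for all }j\in I.
\]
\end{lemma}
\begin{proof}
Let $Z=\gamma Wn/(3Q)$. Start from $\lceil2/(\gamma W)\rceil$, iterate $j\mapsto\lceil e^{W/2}j\rceil$, and let $I$ consist of the terms that are at most $\gamma Z$. Consecutive ratios lie between $e^{W/2}$ and $e^{(1+\gamma)W/2}$. This gives the stated bound on $|I|$, and also $|I|\le3/(\gamma W)$.

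Set $c_j=\lfloor Z/j\rfloor\ge(1-\gamma)Z/j$. Then $G$ has at most $|I|QZ\le n$ nodes. Since $b_j/b_i=i^2/j^2$, inequality~\eqref{eq:thr} yields
\[
f_G(b_j)\le\frac{ZA}{j}\sum_{i\in I}\Big(\min\Big\{\frac ij,\frac ji\Big\}+\rho\Big)
\le\frac{ZA}{j}\Big(1+2\sum_{k\ge1}e^{-kW/2}+\frac{3\gamma}W\Big).
\]
Finally, $1+2\sum_{k\ge1}e^{-kW/2}=\coth(W/4)\ge4/W$.
\end{proof}

\subsection{Establishing the Bound at Moderate Precision}
\begin{theorem}\label{thm:coarse}
Both $M(n,\eps)$ and $K(n,\eps)$ are at least
\[
\frac{\ln n-O(\ln(\eps^{-1}\ln n))}{\arcosh(1+2\eps)}.
\]
\end{theorem}
\begin{proof}
Let $\Gamma$ be the complete graph on $h$ nodes with unit weights. Let $H_j$ be its blow-up with $a_0=1$, all $\kappa_i=h+1$, and $\sigma=(h+1)j$. Put $A=\binom h2$, $b=(h+1)^{-2}$ and $Q=h(h+1)$.

For $\lambda\le b_j$, a single cluster costs at most $(\lambda/b_j)h^2/2$. For $b_j\le\lambda\le b$, Lemma~\ref{lem:blow}(b) with $y\equiv1$ gives a clustering of cost at most $A+O(h^{3/2})\sqrt{\lambda/b_j}$. So~\eqref{eq:thr} holds for both choices of $f$, with $\rho=O(h^{-1/2})$. By Lemma~\ref{lem:blow}(a), also $f_{H_j}(b_j)\ge\lp_\Gamma(1)=A$.

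Set $W=4\theta(1+C\gamma)$ for a large constant $C$. Choose $h$, polynomial in $\eps^{-1}\ln n$, so that $\rho\le\gamma^2\min\{W,1\}$, and apply Lemma~\ref{lem:stack}. The triples $(e^{-W/2}b_j,\,b_j,\,e^{W/2}b_j)$, $j\in I$, lie in $(0,b]$ and span intervals with disjoint interiors.

On the $j$th triple, $\min\{\lambda/b_j,1\}$ has defect $\tanh(W/4)$, and the chord of $\sqrt{\lambda/b_j}$ has value at most $1$ at $b_j$. Hence $f_{H_j}$ has defect at least $A(\tanh(W/4)-\rho)$. The components of $G$ other than the $c_j$ copies of $H_j$ have nonnegative defect, so
\[
\frac{D_{f_G}}{f_G(b_j)}\ge(1-O(\gamma))\tanh^2\big(\theta(1+C\gamma)\big).
\]
The derivative of $\ln\tanh u$ with respect to $\ln u$ is $2u/\sinh 2u$, which is bounded away from zero for bounded $u$. The right side therefore exceeds $\tanh^2\theta$ when $C$ is large. By Lemma~\ref{lem:test}, more than $|I|$ solutions are needed.
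\end{proof}

\section{Graphs with Exponentially Many Breakpoints}\label{sec:exp}
Theorem~\ref{thm:coarse} uses at least one component per triple, so it cannot give more than $n$ triples. We now build a graph of size $O(d)$ that supplies $2^d$ of them. We write a linear system whose optimum follows a parabola, encode its solutions by tight triangle inequalities, and choose weights that keep those inequalities tight. All constants in this section are absolute.

\subsection{A Linear System for a Parabola}
For $d\ge1$, consider the following system in nonnegative variables, with $1\le i\le d$:
\begin{equation}\label{eq:sys}
\ell_0=\tfrac12,\qquad \ell_{i-1}=4\ell_i,\qquad z_{i-1}=2z_i+r_i,\qquad \ell_{i-1}=z_{i-1}+2z_i+r_i'.
\end{equation}
In every solution, all variables are at most $1/2$. The system is a form of the known sawtooth representation of a parabola~\cite{yar,bhh}. Let $\Psi_d(\xi)$ be the minimum of $\xi z_0-\sum_{i=0}^dz_i$ over its solutions.

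\begin{lemma}\label{lem:sys}
\begin{enumerate}
\item[(a)] For each odd $k$ with $0<k<2^{d+1}$, the function $\Psi_d$ has a breakpoint at $k2^{-d}$, and has defect $4^{-d-1}$ on the triple $((k-1)2^{-d},\,k2^{-d},\,(k+1)2^{-d})$.
\item[(b)] A nonnegative vector that violates the equations by a total of $\eta$ is within $\ell_1$ distance $O(\eta)$ of a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\ell_i=4^{-i}/2$. With $s_i=z_i/\ell_i$, the constraints say $0\le s_i\le\Lambda(s_{i-1})$, where $\Lambda(s)=2\min\{s,1-s\}$. Let $g_d(s)$ be the maximum of $\sum_{i=1}^d4^{-i}s_i$ given $s_0=s\in[0,1]$. Then $g_0=0$ and
\[
g_d(s)=\tfrac14\max_{0\le t\le\Lambda(s)}\big(t+g_{d-1}(t)\big).
\]
We claim that $g_d$ is the piecewise-linear interpolant of $s(1-s)$ at the multiples of $2^{-d}$. If this holds for $d-1$, then $t+g_{d-1}(t)$ is nondecreasing, so $t=\Lambda(s)$ attains the maximum. The map $\Lambda$ sends each grid interval of length $2^{-d}$ affinely onto one of length $2^{1-d}$, and $\Lambda(s)(2-\Lambda(s))/4=s(1-s)$. This proves the claim. Consequently
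\[
\Psi_d(\xi)=\min\big\{\tfrac12(\xi s-2s+s^2):\ s\in\{0,2^{-d},2\cdot2^{-d},\dots,1\}\big\}.
\]
The minimizer is the grid point nearest $1-\xi/2$. So the slope of $\Psi_d$ changes exactly at the odd multiples of $2^{-d}$ in $(0,2)$, where it drops by $2^{-d-1}$. The stated defect follows.

(b) Mark the given vector with hats. Let $\eta_i$ be the total violation of the equations with index $i$, where $\ell_0=1/2$ has index $0$. Set $\ell_i=4^{-i}/2$. Then $|\hat\ell_i-\ell_i|\le|\hat\ell_{i-1}-\ell_{i-1}|/4+\eta_i$, so these differences sum to $O(\eta)$. Set
\[
z_0=\min\{\hat z_0,\tfrac12\},\qquad z_i=\min\{\hat z_i,\ z_{i-1}/2,\ (\ell_{i-1}-z_{i-1})/2\}.
\]
Inductively $0\le z_i\le\ell_i$, and these values extend to a solution. The differences $e_i=\hat z_i-z_i\ge0$ satisfy $e_0\le\eta_0+\eta_1$ and $e_i\le e_{i-1}/2+|\hat\ell_{i-1}-\ell_{i-1}|+\eta_i$. They too sum to $O(\eta)$. The equations then bound the total change in the $r_i$ and $r_i'$.
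\end{proof}

We rewrite~\eqref{eq:sys} with \emph{elementary} equations, of the form $v=1/2$ or $u+v=y$ with $u,v,y$ distinct variables. To copy a variable $v$ into $v'$, introduce new variables with $e=1/2$, $v+\bar v=e$ and $v'+\bar v=e$. Longer sums are split into partial sums. The resulting system has size $O(d)$, and each variable occurs in $O(1)$ equations. Each new variable is determined from the old ones by $O(1)$ equations and lies in $[0,1/2]$. Hence Lemma~\ref{lem:sys} remains true.

\subsection{Encoding the System by Metrics}
We now create nodes, a set of \emph{listed} pairs with intended lengths, and a set of \emph{marked} paths of two steps. Every unlisted pair has intended length $1$.
\begin{itemize}
\item For each variable $v$, create nodes $p_v,q_v$ and list $p_vq_v$ with length $v$.
\item For each equation $v=1/2$, create new nodes $k_1,k_2$ and list $p_vk_1$ and $p_vk_2$ with length $1-v$. Mark $q_vp_vk_1$, $q_vp_vk_2$ and $k_1p_vk_2$.
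\item For each equation $u+v=y$, create new nodes $k_1,k_2,k_3$ and list seven pairs:
\[
\begin{array}{c|ccccccc}
\text{pair}&k_1k_2&k_2k_3&k_1k_3&p_uk_1&p_vk_3&p_yk_1&p_yk_2\\\hline
\text{length}&u&v&y&1-u&1-v&1-y&1-v
\end{array}
\]
Mark the eight paths
\begin{equation}\label{eq:marked}
q_up_uk_1,\ \ p_uk_1k_2,\ \ q_vp_vk_3,\ \ p_vk_3k_2,\ \ q_yp_yk_1,\ \ p_yk_1k_3,\ \ k_1k_2k_3,\ \ p_yk_1k_2 .
\end{equation}
\item Write $p=p_{z_0}$ and $q=q_{z_0}$. Create a node $o$, list $op$ with length $1-z_0$, and mark $qpo$.
\end{itemize}
We call these nodes the \emph{core}. For a solution $\varphi$ of the system, let $x^\varphi$ be the vector of intended lengths.

Since $\lambda$ multiplies the sum of all lengths, we need that sum to depend on $z_0$ alone. To arrange this, add for each current variable $v$ two new variables, with equations $e_v=1/2$ and $v+\bar v=e_v$, and encode them as above. On solutions, the sum of the listed lengths is now a constant plus a combination of the earlier variables with bounded integer coefficients. The seven lengths in the table sum to $4-v$. Encoding one more copy of $\bar v+v=e_v$ therefore lowers the coefficient of $v$ by one, and a copy of $v+\bar v=e_v$ raises it by one. With $O(1)$ copies per variable we obtain
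\begin{equation}\label{eq:sum}
\sum_{ij\text{ listed}}x^\varphi_{ij}=\text{constant}+z_0 .
\end{equation}
Lemma~\ref{lem:sys} still holds. The core has $O(d)$ nodes, each in $O(1)$ listed pairs and marked paths.

For a metric $x$ on the core, define the \emph{slack}
\[
S(x)=\sum_{ijk\text{ marked}}(x_{ij}+x_{jk}-x_{ik})+\sum_{ij\text{ unlisted}}(1-x_{ij}).
\]
All its terms are nonnegative.

\begin{lemma}\label{lem:enc}
Each $x^\varphi$ is a metric with $S(x^\varphi)=0$. There is a constant $C_0$ such that every metric $x$ on the core satisfies $\sum_{ij\text{ listed}}|x_{ij}-x^\varphi_{ij}|\le C_0S(x)$ for some solution $\varphi$.
\end{lemma}
\begin{proof}
Substitution gives $S(x^\varphi)=0$. A triangle inequality can fail only along a path of two listed pairs, so we check such paths by their middle node. A node $p_v$ is at length $v$ from $q_v$, and at length at least $1-v\ge1/2$ from its other listed partners. Every path through it thus has length at least $1$.

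The only other middle nodes are the nodes $k_1,k_2,k_3$ of an equation $u+v=y$, which carry twelve paths. Five are marked, and hence tight. The four paths $k_3k_1p_u$, $p_uk_1p_y$, $k_3k_2p_y$ and $k_1k_3p_v$ have length at least $1$. The remaining three, $k_2k_1k_3$, $k_1k_3k_2$ and $k_1k_2p_y$, require $u+y\ge v$, $y+v\ge u$ and $1+u-v\ge1-y$. These all hold.

Now take any metric $x$, and set $\hat v=x_{p_vq_v}\ge0$. Consider an equation $u+v=y$. Write $\approx$ for equality up to a constant times the terms of $S(x)$ that involve its three new nodes. The paths in~\eqref{eq:marked} give, in order,
\begin{gather*}
x_{p_uk_1}\approx1-\hat u,\quad x_{k_1k_2}\approx\hat u,\quad x_{p_vk_3}\approx1-\hat v,\quad x_{k_2k_3}\approx\hat v,\\
x_{p_yk_1}\approx1-\hat y,\quad x_{k_1k_3}\approx\hat y,\quad \hat u+\hat v\approx\hat y,\quad x_{p_yk_2}\approx1-\hat v .
\end{gather*}
Likewise, an equation $v=1/2$ gives $x_{p_vk_1}\approx x_{p_vk_2}\approx1-\hat v$ and $\hat v\approx1/2$, and the node $o$ gives $x_{op}\approx1-\hat z_0$. So the hatted vector satisfies the equations, and predicts the listed lengths of $x$, with total error $O(S(x))$. By Lemma~\ref{lem:sys}(b) it is within $O(S(x))$ of a solution $\varphi$. Each variable affects only $O(1)$ listed lengths, which completes the proof.
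\end{proof}

\subsection{Choosing the Weights}
Write the first sum in $S(x)$ as $\sum\tau_{ij}x_{ij}$. The $\tau_{ij}$ are bounded integers. Fix integer constants $C_1\ge2C_0$ and $a_0\ge C_1(1+\max|\tau_{ij}|)+2$. Give each listed pair $ij$ the weight $a_0+C_1\tau_{ij}$, and subtract one from the weight of each pair $p_{z_i}q_{z_i}$, $0\le i\le d$. Unlisted pairs get weight zero. Finally, add $h\ge0$ \emph{leaves}, each joined to $o$ with weight $a_0h$. Call this weighted graph $\Gamma_{d,h}$. The leaves will be needed in Section~\ref{sec:all}.

\begin{lemma}\label{lem:gamma}
For $0\le\alpha\le2/(h^2+1)$, the value $\lp_{\Gamma_{d,h}}(a_0-\alpha)$ equals $\Psi_d((h^2+1)\alpha)$ plus an affine function of $\alpha$.
\end{lemma}
\begin{proof}
Let $a=a_0-\alpha$, and let $x$ be a metric on $\Gamma_{d,h}$.

\paragraph*{Step 1: Pairs containing a leaf.}
Let $t_i$ be the length from leaf $i$ to $o$. Use $x_{ij}\le t_i+t_j$ for two leaves, and discard the nonnegative terms between leaves and core nodes other than $o$ and $p$. The pairs containing a leaf then cost at least
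\[
a\binom{h+1}2+\sum_{i=1}^h\big(\alpha ht_i+a(1-x_{ip})\big)\ \ge\ a\binom{h+1}2+\alpha h^2(1-x_{op}).
\]
The last step uses $\alpha h\le1\le a$ and $x_{ip}\le t_i+x_{op}$. Equality holds if we extend $x^\varphi$ by putting every leaf at length $z_0$ from $o$, at $2z_0$ from the other leaves, and at $1$ from all remaining nodes. This extension is a metric, because $o$ is at length at least $1-z_0$ from every other core node.

\paragraph*{Step 2: Pairs in the core.}
An unlisted pair costs
\[
a(1-x_{ij})=C_1\tau_{ij}x_{ij}+(a+C_1\tau_{ij})(1-x_{ij})-C_1\tau_{ij},
\]
and $a+C_1\tau_{ij}\ge C_1$. A listed pair costs $a+(w_{ij}-a)x_{ij}$. Add these costs to the bound of Step 1. Apart from an affine function of $\alpha$ that does not depend on $x$, the cost of $x$ is at least $C_1S(x)+B(x)$, where
\[
B(x)=\alpha\sum_{ij\text{ listed}}x_{ij}+\alpha h^2(1-x_{op})-\sum_{i=0}^dx_{p_{z_i}q_{z_i}} .
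\]
Equality holds for the extension of every $x^\varphi$.

\paragraph*{Step 3: Removing the slack.}
The function $B$ involves only listed pairs, with coefficients in $[-2,2]$. By Lemma~\ref{lem:enc}, $C_1S(x)+B(x)\ge B(x^\varphi)$ for some solution $\varphi$. By~\eqref{eq:sum}, $B(x^\varphi)$ is $(h^2+1)\alpha z_0-\sum_iz_i$ plus a fixed multiple of $\alpha$. Minimizing over $\varphi$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:exp}
For every $d\ge1$ there is a simple unweighted graph with $O(d)$ nodes and maximum degree $O(1)$ whose LP relaxation has at least $2^d$ breakpoints in $(0,1)$.
\end{theorem}
\begin{proof}
The weighted degrees of $\Gamma_{d,0}$ are bounded. So we can blow it up with all $\kappa_i$ and $\sigma$ equal to one constant, with $\sigma^2>a_0$. Lemmas~\ref{lem:blow}(a), \ref{lem:gamma} and~\ref{lem:sys}(a) give $2^d$ breakpoints between $(a_0-2)/\sigma^2$ and $a_0/\sigma^2$.
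\end{proof}

\section{Establishing the Lower Bound at High Precision}\label{sec:all}
When $h$ is much larger than $d$, the leaves dominate the cost of $\Gamma_{d,h}$, and its blow-ups form a threshold sequence. The core splits each threshold into $2^d$ evenly spaced breakpoints within a narrow window. We place these windows side by side.

\begin{theorem}\label{thm:main}
We have
\[
M(n,\eps)\ge\frac{\ln n-O(\ln\ln(n/\eps))}{\arcosh(1+2\eps)}.
\]
\end{theorem}
\begin{proof}
Let $C$ be a large constant, and put
\[
L=\ln(n/\eps),\qquad h_0=\lceil CL^4\rceil,\qquad X=\frac{1-C\gamma}{4\sqrt\eps}.
\]
If $X<a_0h_0^2$, then $1/\eps\le L^{O(1)}$ and Theorem~\ref{thm:coarse} gives the result. So assume $X\ge a_0h_0^2$. In particular $\eps\le\gamma$.

\paragraph*{Step 1: Choosing $d$ and $h$.}
Take the largest $d$ with $2^da_0h_0^2/2\le X$, and then the largest $h$ with $2^da_0h^2/2\le X$. Then $h_0\le h\le2h_0$ and $1\le d=O(L)$, so $d\le\sqrt h$. With $A=a_0h^2/2$,
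\begin{equation}\label{eq:X}
(1-2/h)X\le2^dA\le X .
\end{equation}

\paragraph*{Step 2: A threshold sequence.}
Blow up $\Gamma_{d,h}$ using $\kappa'=C_2h^2$ at $o$ and $\kappa=C_2h$ at all other nodes, where the integer constant $C_2$ is large enough for the degree condition. Let $H_j$ be the blow-up with $\sigma=\kappa'j$. Put $b=a_0/\kappa'^2\le1/\kappa'$, so that $b_j=a_0/\sigma^2$. The graph $H_j$ has at most $Qj$ nodes, with $Q=O(h^3)$.

For $\lambda\le b_j$, the zero metric costs at most
\[
\lambda\sigma^2(h+O(d))^2/2=(1+O(h^{-1/2}))\,A\lambda/b_j .
\]
For $b_j\le\lambda\le b$, let $y$ be the metric with length $1/2$ between $o$ and each leaf, and length $1$ elsewhere. It has $P(y)=A+O(d)$ and $N(y)=h/2$. Lemma~\ref{lem:blow}(b) gives cost at most $A+O(h^{3/2})\sqrt{\lambda/b_j}$. Thus~\eqref{eq:thr} holds for $f=\lp$ with $\rho=O(h^{-1/2})$, and $\rho\le\gamma^2$ when $C$ is large.

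\paragraph*{Step 3: Counting triples.}
Apply Lemma~\ref{lem:stack} with $W=1/A$ to obtain $I$ and $G$. For $j\in I$, consider the window of parameters
\[
\lambda=(1-\alpha/a_0)\,b_j,\qquad 0\le\alpha\le2/(h^2+1).
\]
Since $a_0\ge2$, we have $a_0/(a_0-\alpha)\le1+1/A\le e^W$. The window therefore lies in $[e^{-W}b_j,b_j]$, and different windows have disjoint interiors.

By Lemmas~\ref{lem:blow}(a), \ref{lem:gamma} and~\ref{lem:sys}(a), the window is tiled by $2^d$ triples on which $\lp_{H_j}$ has defect $4^{-d-1}$. On such a triple, $\lp_G$ has defect at least $c_j4^{-d-1}$. Its value at the middle point $\mu$ is at most $\lp_G(b_j)\le(1+O(\gamma))\,4c_jA^2$, because $\coth u\le1/u+u$. By~\eqref{eq:X},
\[
\frac{D_{\lp_G}}{\lp_G(\mu)}\ \ge\ \frac{1-O(\gamma)}{16\,(2^dA)^2}\ \ge\ \frac{(1-O(\gamma))\,\eps}{(1-C\gamma)^2}\ >\ \eps\ >\ \tanh^2\theta
\]
for large $C$, as the implied constant does not depend on $C$. Lemma~\ref{lem:test} now gives
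\[
M(n,\eps)\ \ge\ 2^d|I|\ \ge\ 2^dA\,\big(2\ln n-O(\ln L)\big).
\]
By~\eqref{eq:X} and $\theta\ge(1-\eps)\sqrt\eps$, we have $2^dA\ge(1-O(\gamma))/(4\theta)$. Since $\gamma\ln n=1$, the theorem follows.
\end{proof}

\section{Related Work}
\paragraph*{Clustering with a Resolution Parameter}
Veldt, Gleich and Wirth~\cite{vgw} introduced LambdaCC. Later algorithms, such as those of Bengali and Veldt~\cite{bv}, treat one value of $\lambda$ at a time. The problem studied here is due to Gan et al.~\cite{gan}, as is the approach of proving lower bounds by comparison with $\sqrt\lambda$. The doubling argument in Theorem~\ref{thm:nested} is standard in incremental approximation~\cite{lin}.

\paragraph*{Approximating Concave Functions and Pareto Curves}
Magnanti and Stratila~\cite{ms} approximate any nonnegative, nondecreasing concave function on $[l,u]$ with $1+\lceil\ln(u/l)/(2\ln(1+2\eps))\rceil$ pieces. They show that the square root needs $\Omega(\eps^{-1/2}\ln(u/l))$ pieces, and ask for tighter bounds. The rate $\eps^{-1/2}$ is familiar from the approximation of convex curves~\cite{rote,ddy}; the contribution of Lemma~\ref{lem:count} is the sharp constant for relative error. Covers correspond to the $\eps$-convex Pareto sets of Diakonikolas and Yannakakis~\cite{dy}, who show how to compute a smallest one for a bi-objective linear program. These general results do not say which curves come from graphs.

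\paragraph*{Linear Programs with Many Breakpoints}
General parametric linear programs can have exponentially many breakpoints~\cite{murty}. The sawtooth expansion behind~\eqref{eq:sys} appears in Yarotsky~\cite{yar} and is used for optimization by Beach, Hildebrand and Huchette~\cite{bhh}. Ben-Tal and Nemirovski~\cite{bn} use a related folding for the disk. The idea of simulating elementary equations by gadgets inside a combinatorial relaxation comes from Pr\r{u}\v{s}a and Werner~\cite{pw}. Our setting also requires bounded penalties, unit edge weights, and the cancellation~\eqref{eq:sum}.

\section{Discussion and Future Work}
We have determined the worst-case size of an $\eps$-cover for the LambdaPrime relaxation up to a factor $1+o(1)$, for all bounded $\eps\ge2^{-n^{o(1)}}$. Exact covers can be exponentially large, even on graphs for which $O(n)$ clusterings solve the integer problem in all regimes.

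Several questions remain. For clusterings, our bounds on the leading constant differ by a factor of two. The graphs attaining Theorem~\ref{thm:main} are disconnected, and we have not determined the constant for connected graphs. Theorem~\ref{thm:exp} uses sparse graphs, so dense graphs may have still more breakpoints. Finally, Theorem~\ref{thm:nested} improves the size and structure of the rounded family, but it does not improve the $O(\log n)$ approximation factor.

\end{document}
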